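\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries A short proof for high-dimensional mean testing via logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Das, Das and Dutta (2026) test whether $K\ge2$ high-dimensional populations share a mean vector by running a logistic Lasso on the population labels and refitting on the selected variables. Their main theorem states that, under sub-Weibull tails and without a correctly specified logistic model, the test has the nominal asymptotic size and is consistent against sparse discriminative alternatives. We give a short proof for all $K$ at once. The logistic score is affine in the fitted probabilities, so one linear system produces probabilities with a prescribed score on the active set. A relative entropy identity compares these with the Lasso, and a single inequality shows both that no inactive variable is selected and that the refit has a large coordinate. No expansion of the score, fixed-point theorem, exact support recovery or normal approximation is needed. Two regularity conditions are dropped, a third is weakened, and the constants that the original leaves implicit are specified.
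\end{abstract}

\section{Introduction}\label{sec:intro}

When the dimension exceeds the sample size, mean vectors are usually compared through a sum of squared coordinate differences \citep{BS96,CQ10} or through a maximum \citep{CLX14}. \citet{DDD} proposed a fast alternative. They regress the population label on the observation by logistic Lasso, refit without penalty on the selected variables, and reject when a slightly randomized version of the refit has a large coordinate. They prove that this test has correct asymptotic size and is consistent. The consistency statement accounts for most of their proof, because the Lasso and the refit solve nonlinear equations and both solutions are located precisely.

Our main idea is to leave those equations unsolved. The score is nonlinear in the coefficients, but affine in the fitted probabilities. We can therefore write down probabilities whose score has exactly the form required by the Lasso optimality conditions. These probabilities need not come from a logistic model. It is enough that they are close to one in relative entropy, and this follows from $|\log(1+h)-h|\le h^2$ for $|h|\le1/2$.

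\subsection{Existing literature}

The only proof of the theorem that we know is that of \citet{DDD}. It expands the score to second order, controls random inverse matrices and third-moment remainders, and applies Brouwer's theorem to obtain exact support recovery. It then derives a rate for the refit and a normal approximation by the Berry--Esseen theorem. These steps are carried out for two samples and again for $K$ samples.

Support recovery for penalized logistic regression has other proofs. The primal--dual witness method \citep{RWL10,LST15,LSRC15} solves the nonlinear problem restricted to the active set, bounds the error of that solution, and controls a Taylor remainder in the inactive coordinates. \citet{WSLL26} give a recent multi-class version. \citet[Theorem~4]{Bach10} uses self-concordance to transfer the least-squares argument to a correctly specified binary model with fixed design. A proof of the testing theorem along these lines still needs the stability of the empirical Hessian over a neighborhood of the parameter, a treatment of the estimated offsets, and an argument for the refit. We use the information matrix at one point only. The offsets contribute one term to an entropy bound, and the size of the refit follows from a one-line comparison.

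Our tools are known. The identity in Lemma~\ref{lem:entropy} is the duality between penalized likelihood and maximum entropy \citep{DPS07}. Excluding variables by means of a small duality gap is the principle of the Gap Safe screening rules of \citet[Theorem~6]{NFGS17}. Those rules were designed to speed up solvers, and they are the closest antecedent of our argument. Our linear system is the least-squares certificate of \citet{Fuchs04}, \citet{ZY06} and \citet{Wain09}; see \citet{ZZ12} and \citet{VPF14} for general theories of such certificates. Adding the optimality inequalities at two penalty levels is a standard way to compare a Lasso with its refit \citep[see][]{CHS19}. The size argument uses the threshold at which the Lasso vanishes, as do \citet{DDD} and the tests of \citet{SGD17}.

\subsection{Our contributions}

Let $r=\lambda_n/n$ be the penalty per observation. For each fixed $\gamma\ge0$ we construct class probabilities whose score on the active set is $-\gamma r$ times the true sign vector, and whose relative entropy from a logistic fit is $o_P(r^2)$. This one construction is used three times.
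\begin{itemize}
\item With $\gamma=1$, it shows that the Lasso selects only active variables.
\item With $\gamma$ slightly above $1$, it shows that the Lasso has a large $\ell_1$ norm.
\item With $\gamma=0$, it shows that the refit exists.
\end{itemize}
Refitting cannot decrease the $\ell_1$ norm. Hence some coordinate of the refit is large, and the test rejects.

This proves Theorem~3.1 of \citet{DDD} together with its two-sample case, their Theorems~2.1 and~2.2. Beyond textbook inequalities, we use only a tail bound for sums of independent sub-Weibull variables. The proof bypasses their lemmas on exact selection and asymptotic normality, which are not part of those theorems and which we do not reprove. Their remaining main results, the equivalence of the two null hypotheses and the minimax lower bound, also receive short proofs.

\subsection{Organization of the paper}

Section~\ref{sec:test} describes the test and states the results on size and power. Section~\ref{sec:minimax} treats minimax separation for two Gaussian samples. Appendix~A contains four lemmas, and Appendix~B proves the main results.

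\section{Two- and multi-sample mean testing}\label{sec:test}

Fix $K\ge2$ and positive prior probabilities $\pi=(\pi_1,\dots,\pi_K)^\top$. We observe independent random samples of sizes $n_1,\dots,n_K$ from non-degenerate distributions $F_1,\dots,F_K$ on $\R^p$ with means $\mu_1,\dots,\mu_K$. Here non-degenerate means not supported on a hyperplane. The dimension and the distributions may depend on $n=\sum_kn_k$. The null hypothesis is
\[
H_0:\ \mu_1=\dots=\mu_K.
\]
Write $U_1,\dots,U_n$ for the pooled observations, $y_i\in\R^K$ for the standard basis vector that marks the population of $U_i$, and $\hat\pi_k=n_k/n$. We assume sub-Weibull tails: for fixed $\kappa,C_0>0$,
\begin{equation}\label{eq:tail}
\E\exp\big(|U_{ij}/C_0|^\kappa\big)\le2\quad\text{for all }i,j.
\end{equation}

\subsection{Transformation to logistic regression}

Put $d=(K-1)(p+1)$ and $\dot U_i=(1,U_i^\top)^\top$. Split $t\in\R^d$ into blocks $t^{(1)},\dots,t^{(K-1)}$ of length $p+1$, and define the $K\times d$ matrix $X_i$ by
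\[
X_it=\big(\dot U_i^\top t^{(1)},\dots,\dot U_i^\top t^{(K-1)},0\big)^\top .
\]
Column $j$ of $X_i$ is a standard basis vector multiplied by a coordinate of $\dot U_i$, which we call $x_{ij}$. Let $(X,y)$ be formed in the same way from one observation whose population is drawn from $\pi$. The population logistic risk is
\[
\mathcal L(t)=\E\Big[\log\sum_{k=1}^K\pi_ke^{(Xt)_k}-y^\top Xt\Big].
\]
The logistic parameter $\beta$ is defined by the score equation $\nabla\mathcal L(\beta)=0$. The true conditional class probabilities need not be logistic.

\begin{prop}\label{prop:equiv}
The means $\mu_1,\dots,\mu_K$ coincide if and only if $\beta=0$.
\end{prop}

\subsection{The test and its size}

The empirical loss is
\[
\ell(t)=\frac1n\sum_{i=1}^n\Big[\log\sum_{k=1}^K\hat\pi_ke^{(X_it)_k}-y_i^\top X_it\Big].
\]
For $S\subseteq\{1,\dots,d\}$, let $\R^S$ be the set of vectors in $\R^d$ that vanish outside $S$. Given a penalty $\lambda_n>0$, put $r=\lambda_n/n$. The Lasso, its support and the refit are
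\[
\tilde\beta\in\operatorname*{arg\,min}_{t\in\R^d}\{\ell(t)+r\|t\|_1\},\qquad
\tilde A=\{j:\tilde\beta_j\ne0\},\qquad
\hat\beta\in\operatorname*{arg\,min}_{t\in\R^{\tilde A}}\ell(t).
\]
The Lasso exists because $\ell$ is bounded below, and our results hold for any choice of minimizers. Let $Z\sim N(0,I_d)$ be independent of the data, let $z_\alpha$ be the $(1-\alpha)$-quantile of $\|Z\|_\infty$, and let $b_n$ be any positive sequence tending to zero. The test of \citet{DDD} is
\[
\psi_{n,\alpha}=\mathbb I\big\{\|\sqrt n\,\hat\beta+b_nZ\|_\infty>b_nz_\alpha\big\}.
\]
It may be defined arbitrarily when the refit does not exist. For $\theta>0$, set
\[
\Lambda=\log(np),\qquad
\omega_n(\theta)=\max\Big\{\sqrt{\frac{\Lambda}{n}},\ \frac{(\log n)^{1/\theta}\Lambda^{1/\min\{1,\theta\}}}{n}\Big\}.
\]

\begin{theorem}\label{thm:size}
There is a constant $C_1\ge1$, depending only on $K$, $\kappa$ and $C_0$, with the following property. If $\lambda_n/n>C_1\omega_n(\kappa)$, then for every $\alpha\in(0,1)$,
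\[
\PP_{H_0}(\tilde A\ne\emptyset)\le 3/n\qquad\text{and}\qquad
|\E_{H_0}\psi_{n,\alpha}-\alpha|\le3/n .
\]
\end{theorem}

This gives Theorems~2.1 and~3.1(a) of \citet{DDD}, without their condition on the sample proportions.

\subsection{Asymptotic power analysis}

Under the alternative, let $A$ be the support of $\beta$, of size $s=p_0+K-1$ with $p_0\ge1$, and let $\sigma=\operatorname{sgn}(\beta)$. Define
\[
P^\circ_{ik}=\frac{\pi_ke^{(X_i\beta)_k}}{\sum_l\pi_le^{(X_i\beta)_l}},\qquad
V_i=\operatorname{diag}(P_i^\circ)-P_i^\circ P_i^{\circ\top},\qquad
L=\frac1n\sum_{i=1}^nX_i^\top V_iX_i,
\]
and put $H=\E L$. The matrix $L$ is the information matrix $L_n$ of \citet[Section~3]{DDD}.\footnote{For $K=2$ the weight is $P^\circ_{i1}P^\circ_{i2}$. The two-sample display in their Section~2.3 omits one of these factors, while their proof and their multi-sample definition include both.} For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We assume the following for large $n$, with fixed $\delta,a\in(0,1]$ and $\tau\in(0,1)$.
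\begin{enumerate}
\item[(C.1)] $\|H_{A^cA}H_{AA}^{-1}\sigma_A\|_\infty\le1-\tau$.
\item[(C.2)] $\|H_{AA}^{-1}\|_\infty\le\delta^{-1}n^a$.
\item[(C.3)] $|n_k-n\pi_k|=O(n^{1/2})$ for each $k$.
\item[(C.4)]
\begin{enumerate}
\item[(i)] $\lambda_n/\sqrt n\ge\delta^{-1}\max\big\{\sqrt{\log(np)},\ p_0n^a\sqrt{\log(np_0)}\big\}$;
\item[(ii)] $(\lambda_n/n)\,n^{3a}p_0^2\to0$;
\item[(iii)] $\log p\le\delta n^{\kappa/3}/\log n$.
\end{enumerate}
\end{enumerate}
Conditions (C.1) and (C.4) are those of \citet{DDD}, and (C.2) is their (C.2)(i). Their lower bound (C.2)(ii) on the diagonal of $H_{AA}^{-1}$ and their third-moment condition (C.2)(iii) are not needed. Their (C.3) requires $o(n^{1/2-a})$ where we allow $O(n^{1/2})$.

\begin{theorem}\label{thm:power}
Assume \textup{(C.1)--(C.4)}, with the constant multiplying $\sqrt{\log(np)}$ in \textup{(C.4)(i)} taken to be at least $2C_1/\tau$. If
\[
\min_{j\in A}|\beta_j|\ge C_2\,\frac{\lambda_n}{n}\,n^a\quad\text{for a constant }C_2>1/\delta,
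\]
then $\E\psi_{n,\alpha}\to1$ for every $\alpha\in(0,1)$.
\end{theorem}

This gives Theorems~2.2 and~3.1(b) of \citet{DDD} with the constants specified. The requirement on the penalty constant is automatic if $\delta\le\tau/(2C_1)$, and for every $\delta$ if $\log p=O(n^{2a})$. The original statements do not say how large the constants must be, but their proof takes them large in the same two places. It needs $\tau\lambda_n/(2\sqrt n)$ to exceed a tail-dependent multiple of $\sqrt{\log(np)}$, and the smallest signal to exceed a design-dependent multiple of $n^a\lambda_n/n$.

The theorem would be false if read with arbitrary constants. Fix any $C_2>1$ and take $K=2$, $p=p_0=1$, $n_1=n_2$, $a=1/20$ and $r=n^{-1/4}$. Let the two populations be normal with means $1\pm r/2$ and variance $n^{-a}/C_2$. Then $\beta=C_2rn^a(-1,1)^\top$ and $\|H^{-1}\|_\infty\sim8C_2n^a$, so the regularity conditions hold for large $n$ with $\delta=1/(9C_2)$. Yet $\|\nabla\ell(0)\|_\infty=r/4+o_P(r)$. The Lasso therefore vanishes with probability tending to one, and the power tends to $\alpha$.

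\section{Minimax separation for two Gaussian samples}\label{sec:minimax}

Let $K=2$, $n_1=n_2$, $\pi_1=\pi_2$ and $F_k=N(\mu_k,\Sigma)$ with $\Sigma$ positive definite. Fix $\alpha,\varepsilon>0$ with $\alpha+\varepsilon<1$. Consider the pairs of means for which $\beta$ has exactly $p_0+1$ nonzero entries, each of modulus at least $\rho$. Let $\rho^*$ be the infimum of those $\rho$ for which some level-$\alpha$ test has power at least $1-\varepsilon$ at every such pair.

\begin{theorem}\label{thm:minimax}
If $\|\Sigma\|_\infty\le M_0$ and $1\le p_0\le M_0p^{1/4}$ for a constant $M_0$, then for all sufficiently large $p$,
\[
\rho^*\ge\sqrt{\log p/(M_0n)} .
\]
\end{theorem}

This is Theorem~2.3 of \citet{DDD} without its lower bound on the eigenvalues of $\Sigma$. Their matching upper bound uses the boundary value $a=0$. Section~B.5 shows that Theorem~\ref{thm:power} remains true for $a=0$ if $r=O(n^{-c})$ for some $c>0$. For Gaussian data and $\lambda_n\asymp\sqrt{n\log(np)}$, this holds with $c=1/6$ by (C.4)(iii). Under the conditions of Theorem~\ref{thm:power} with these choices, the test is thus consistent at separation of order $\sqrt{\log(np)/n}$. This matches Theorem~\ref{thm:minimax} when $\log n=O(\log p)$.

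\section*{Appendix A: Preliminary lemmas}

The first two lemmas contain the probabilistic input.

\begin{lem}\label{lem:tail}
There is $C_1=C_1(K,\kappa,C_0)\ge1$ with the following property. Let $\zeta_1,\dots,\zeta_n$ be independent random vectors with at most $d^2$ coordinates. Suppose that each coordinate of $\zeta_i$ is bounded in modulus by $|x_{ij}|$ for some nonrandom $j$. Then, with probability at least $1-3/n$,
\[
\Big\|\frac1n\sum_{i=1}^n(\zeta_i-\E\zeta_i)\Big\|_\infty\le C_1\omega_n(\kappa).
\]
If the coordinates are instead bounded by products $|x_{ij}x_{il}|$, the same holds with $\omega_n(\kappa/2)$.
\end{lem}

\begin{proof}
Write $\|Y\|_{\psi_\theta}=\inf\{c>0:\E\exp(|Y/c|^\theta)\le2\}$. We use Theorem~3.4 of \citet{KC22}. It concerns $n$ independent centered vectors in $\R^m$ whose coordinates have $\psi_\theta$-norm at most $N$ and variance at most $\Gamma$. For $x\ge0$, with probability at least $1-3e^{-x}$, the sup norm of their average is at most
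\[
7\sqrt{\frac{\Gamma(x+\log m)}{n}}+\frac{C_\theta N(\log2n)^{1/\theta}(x+\log m)^{1/\min\{1,\theta\}}}{n},
\]
where $C_\theta$ depends only on $\theta$. Take $x=\log n$, and $\theta=\kappa$ or $\kappa/2$. The quantities $N$ and $\Gamma$ are bounded by \eqref{eq:tail} and the inequality $2|x_{ij}x_{il}|^{\kappa/2}\le|x_{ij}|^\kappa+|x_{il}|^\kappa$, since centering changes them by at most a constant factor.
\end{proof}

Under the alternative, put $M=\delta^{-1}n^a\ge1$ and $D=sM$, and define
\begin{align*}
g&=\frac1n\sum_{i=1}^nX_i^\top(P_i^\circ-y_i), &
\eta&=\max_{j,l}|L_{jl}-H_{jl}|,\\
R&=\max_j\Big(\frac1n\sum_{i=1}^nx_{ij}^2\Big)^{1/2}, &
B&=\max_{i\le n,\ j\in A}|x_{ij}|.
\end{align*}
Since $s\le Kp_0$, conditions (C.4)(i) and (ii) give
\begin{equation}\label{eq:rates}
D/\sqrt n=o(r),\qquad D^2r=o(n^{-a}),\qquad\text{and hence}\qquad D^3=o(\sqrt n).
\end{equation}

\begin{lem}\label{lem:bounds}
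Under the assumptions of Theorem~\ref{thm:power},
\begin{gather*}
\|g\|_\infty\le\{\tau/2+o_P(1)\}r,\qquad \|g_A\|_2=o_P(r/\sqrt M),\\
\eta=o_P(D^{-3/2}),\qquad R=O_P(1),\qquad BDr=o_P(\sqrt r).
\end{gather*}
\end{lem}

\begin{proof}
For $\theta\ge1$, the second term of $\omega_n(\theta)$ is at most $(r\log n)\sqrt{\Lambda/n}$, and $r\log n\to0$. For $\theta<1$, it is $O(n^{\kappa/(3\theta)-1})$ by (C.4)(iii). So $\omega_n(\kappa)=\sqrt{\Lambda/n}$ for large $n$, and $\omega_n(\kappa/2)=O(r+n^{-1/3})=o(D^{-3/2})$ by \eqref{eq:rates}. Lemma~\ref{lem:tail} now gives the bounds on $\eta$ and $R$.

Let $m_k$ be the mean of $X_i^\top(P_i^\circ-y_i)$ in population $k$. Its coordinates are uniformly bounded, and $\sum_k\pi_km_k=\nabla\mathcal L(\beta)=0$. By (C.3), $\E g=\sum_k(\hat\pi_k-\pi_k)m_k$ has sup norm $O(n^{-1/2})=o(r)$. The bound on $\|g\|_\infty$ follows from Lemma~\ref{lem:tail}, because $C_1\sqrt{\Lambda/n}\le\tau r/2$. Also $\E\|g_A\|_2^2=O(s/n)=o(r^2/M)$ by \eqref{eq:rates}.

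Finally, a union bound over $ns\le n^2$ variables gives $B=O_P((\log n)^{1/\kappa})$. Hence $B^2D^2r=o_P(1)$ by \eqref{eq:rates}.
\end{proof}

Let $P_i(t)$ be the vector of fitted probabilities, with $P_{ik}(t)\propto\hat\pi_ke^{(X_it)_k}$. For any array $q=(q_1,\dots,q_n)$ of probability vectors in $\R^K$, define its score and its relative entropy from the fit at $t$ by
\[
G(q)=\frac1n\sum_{i=1}^nX_i^\top(q_i-y_i),\qquad
\KL(q,t)=\frac1n\sum_{i=1}^n\sum_{k=1}^Kq_{ik}\log\frac{q_{ik}}{P_{ik}(t)}\ \ge0 .
\]

\begin{lem}\label{lem:entropy}
For every such array $q$ and every $t\in\R^d$,
\begin{gather}
\ell(t)=\KL(q,t)+G(q)^\top t-\KL(q,0),\label{eq:identity}\\
\|\nabla\ell(t)-G(q)\|_\infty\le R\sqrt{\KL(q,t)}.\label{eq:pinsker}
\end{gather}
\end{lem}

\begin{proof}
By the definition of $P_i(t)$,
\[
\KL(q,t)-\KL(q,0)=\frac1n\sum_i\Big[\log\sum_k\hat\pi_ke^{(X_it)_k}-q_i^\top X_it\Big]=\ell(t)-G(q)^\top t .
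\]
Next, $\nabla\ell(t)-G(q)=n^{-1}\sum_iX_i^\top(P_i(t)-q_i)$. Its $j$th coordinate has modulus at most $n^{-1}\sum_i|x_{ij}|\,\|P_i(t)-q_i\|_\infty$. The inequalities of Cauchy--Schwarz and Pinsker give \eqref{eq:pinsker}.
\end{proof}

\begin{lem}[Probabilities with a prescribed score]\label{lem:certificate}
Fix $\gamma\ge0$. Under the assumptions of Theorem~\ref{thm:power}, with probability tending to one, $L_{AA}$ is positive definite and there are $t\in\R^A$ and an array $q$ of strictly positive probability vectors such that
\begin{enumerate}
\item[\textup{(i)}] $G(q)_A=-\gamma r\sigma_A$ and $\|G(q)_{A^c}\|_\infty\le\{\gamma(1-\tau)+\tau/2+o_P(1)\}r$;
\item[\textup{(ii)}] $\|t-\beta\|_\infty\le\{\gamma+o_P(1)\}Mr$;
\item[\textup{(iii)}] $\KL(q,t)=o_P(r^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrices $L$ and $H$ are positive semidefinite. By (C.2), the eigenvalues of $H_{AA}$ are at least $1/M$. The spectral norm of $L_{AA}-H_{AA}$ is at most $s\eta=o_P(1/M)$, so we may work on the event that the eigenvalues of $L_{AA}$ are at least $1/(2M)$. Define $u\in\R^A$, $t$ and $q$ by
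\[
u_A=-L_{AA}^{-1}(g_A+\gamma r\sigma_A),\qquad t=\beta+u,\qquad q_i=P_i^\circ+V_iX_iu .
\]
Then $G(q)=g+Lu$ exactly, so $G(q)_A=-\gamma r\sigma_A$.

Define $v\in\R^A$ by $v_A=H_{AA}^{-1}\sigma_A$, so that $\|v\|_\infty\le M$ and $\|v\|_1\le D$. With $w=u+\gamma rv$ and $\xi=g-\gamma r(L-H)v$, we have
\begin{equation}\label{eq:split}
G(q)=-\gamma rHv+\xi+Lw .
\end{equation}
By Lemma~\ref{lem:bounds}, $\|\xi-g\|_\infty\le\gamma rD\eta=o_P(r/\sqrt D)$, and therefore $\|\xi_A\|_2=o_P(r/\sqrt M)$. On $A$, equation \eqref{eq:split} reads $L_{AA}w_A=-\xi_A$. Hence
\[
\|w\|_2\le2M\|\xi_A\|_2=o_P(Mr),\qquad w^\top Lw\le2M\|\xi_A\|_2^2=o_P(r^2).
\]
The first bound gives (ii). The second gives $\|Lw\|_\infty\le R\,(w^\top Lw)^{1/2}=o_P(r)$, by Cauchy--Schwarz and $L_{jj}\le R^2$. Inserting this, (C.1) and the bound on $\|g\|_\infty$ into \eqref{eq:split} completes (i).

For (iii), write $q_{ik}=P^\circ_{ik}(1+h_{ik})$ with $h_{ik}=(X_iu)_k-P_i^{\circ\top}X_iu$. The entries of $q_i$ sum to one. By (ii), $\|u\|_1=O_P(Dr)$, so
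\[
\max_{i,k}|h_{ik}|\le2B\|u\|_1=o_P(\sqrt r).
\]
With probability tending to one this maximum is at most $1/2$, and then every $q_{ik}$ is positive. Since $P_{ik}(t)\propto(\hat\pi_k/\pi_k)P^\circ_{ik}e^{h_{ik}}$, we have
\[
P_{ik}(t)=\frac{q_{ik}e^{-\epsilon_{ik}}}{\sum_lq_{il}e^{-\epsilon_{il}}},\qquad
\epsilon_{ik}=\log(1+h_{ik})-h_{ik}+\log\frac{\pi_k}{\hat\pi_k}.
\]
Here $|\epsilon_{ik}|\le h_{ik}^2+O(n^{-1/2})=o_P(r)$, uniformly in $i$ and $k$. Hoeffding's lemma states that $\log\E e^{-Y}+\E Y\le c^2/2$ whenever $|Y|\le c$. Applying it under each $q_i$ gives
\begin{equation}\label{eq:kl}
\KL(q,t)=\frac1n\sum_i\Big[\log\sum_kq_{ik}e^{-\epsilon_{ik}}+\sum_kq_{ik}\epsilon_{ik}\Big]
\le\frac1{2n}\sum_i\max_k\epsilon_{ik}^2,
\end{equation}
which is $o_P(r^2)$.
\end{proof}

\section*{Appendix B: Proofs of the main results}

\subsection*{B.1\quad Proof of Proposition~\ref{prop:equiv}}

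The function $z\mapsto\log\sum_k\pi_ke^{z_k}$ is strictly convex on $\{z_K=0\}$. By non-degeneracy, $Xt\ne Xt'$ with positive probability whenever $t\ne t'$. Thus $\mathcal L$ is strictly convex, and $\beta=0$ if and only if $\nabla\mathcal L(0)=0$. For $k<K$, the $k$th block of $\nabla\mathcal L(0)=\E[X^\top(\pi-y)]$ has intercept coordinate $0$ and remaining coordinates $\pi_k(\bar\mu-\mu_k)$, where $\bar\mu=\sum_l\pi_l\mu_l$. These blocks all vanish exactly when the $K$ means coincide. \qed

\subsection*{B.2\quad Proof of Theorem~\ref{thm:size}}

We have $\nabla\ell(0)=n^{-1}\sum_iX_i^\top(\hat\pi-y_i)$. Under $H_0$ this vector has mean zero, because $\E X_i$ does not depend on $i$ and $\sum_i(\hat\pi-y_i)=0$. By Lemma~\ref{lem:tail}, $\|\nabla\ell(0)\|_\infty<r$ with probability at least $1-3/n$. On that event, convexity gives
\[
\ell(t)+r\|t\|_1\ge\ell(0)+\big(r-\|\nabla\ell(0)\|_\infty\big)\|t\|_1>\ell(0)\quad\text{for all }t\ne0 .
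\]
So $\tilde A=\emptyset$, and $\psi_{n,\alpha}$ agrees with $\mathbb I\{\|Z\|_\infty>z_\alpha\}$, whose expectation is $\alpha$. \qed

\subsection*{B.3\quad Proof of Theorem~\ref{thm:power}}

All statements below hold with probability tending to one. Put $c_*=\delta C_2>1$, so that $|\beta_j|\ge c_*Mr$ on $A$. Fix $\gamma\in[1,c_*)$ and take $(q,t)$ from Lemma~\ref{lem:certificate}. By (ii),
\begin{equation}\label{eq:signs}
\min_{j\in A}\sigma_jt_j\ge\{c_*-\gamma-o_P(1)\}Mr>0 .
\end{equation}
Thus (i) gives $G(q)^\top t=-\gamma r\|t\|_1$. It also gives $\|G(q)\|_\infty\le\gamma r$, so $G(q)^\top\tilde\beta\ge-\gamma r\|\tilde\beta\|_1$. Substituting \eqref{eq:identity} into $\ell(\tilde\beta)+r\|\tilde\beta\|_1\le\ell(t)+r\|t\|_1$, we obtain
\begin{equation}\label{eq:key}
\KL(q,\tilde\beta)+(\gamma-1)\,r\,\big(\|t\|_1-\|\tilde\beta\|_1\big)\le\KL(q,t)=o_P(r^2).
\end{equation}

\emph{Only active variables are selected.} Take $\gamma=1$. By \eqref{eq:key} and \eqref{eq:pinsker}, $\|\nabla\ell(\tilde\beta)-G(q)\|_\infty=o_P(r)$. By (i), $|\nabla_j\ell(\tilde\beta)|<r$ for all $j\notin A$. Since $\tilde\beta_j\ne0$ forces $|\nabla_j\ell(\tilde\beta)|=r$, we conclude that $\tilde A\subseteq A$.

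\emph{The Lasso has a large norm.} Take $\gamma=(1+c_*)/2$. By \eqref{eq:key} and \eqref{eq:signs},
\[
\|\tilde\beta\|_1\ge\|t\|_1-o_P(r)\ge c\,sr,\qquad\text{where }c=(c_*-1)/4 .
\]

\emph{The refit exists.} Apply Lemma~\ref{lem:certificate} with $\gamma=0$. Then $G(q)_A=0$, so by \eqref{eq:identity} the functions $\ell$ and $\KL(q,\cdot)$ differ by a constant on $\R^A$. Let $t'$ range over a sublevel set of $\ell$ in $\R^A$. As every $q_{ik}$ is positive, every $P_{ik}(t')$ stays bounded away from zero. The log-odds, and hence the vectors $X_it'$, stay bounded. So does $t'$, because $L_{AA}$ is positive definite. Therefore $\ell$ attains its minimum on $\R^{\tilde A}\subseteq\R^A$. (This is a form of the classical overlap criterion; see \citealp{AA84}.)

\emph{The test rejects.} By the definitions of the two estimators,
\[
r\big(\|\hat\beta\|_1-\|\tilde\beta\|_1\big)\ge\ell(\tilde\beta)-\ell(\hat\beta)\ge0 .
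\]
Since $\hat\beta$ has at most $s$ nonzero coordinates,
\[
\sqrt n\,\|\hat\beta\|_\infty\ge\sqrt n\,\|\tilde\beta\|_1/s\ge c\sqrt n\,r\ge c\sqrt\Lambda .
\]
The bound $\PP(\|Z\|_\infty>x)\le2de^{-x^2/2}$ and $b_n\to0$ give $b_n(\|Z\|_\infty+z_\alpha)=o_P(\sqrt\Lambda)$. Hence $\psi_{n,\alpha}=1$. \qed

\subsection*{B.4\quad Proof of Theorem~\ref{thm:minimax}}

Like \citet{Bar02}, \citet{CLX14} and \citet{DDD}, we bound the second moment of an averaged likelihood ratio. The standard device of choosing one signal in each block makes the computation factorize.

Let $\rho^2=\log p/(M_0n)$. Take $p_0$ disjoint blocks of $m=\lfloor p/p_0\rfloor\ge p/(2p_0)$ coordinates. Form $I$ by choosing one index uniformly and independently from each block. Put $w_I=\rho\sum_{j\in I}e_j$, with $e_j$ the standard basis of $\R^p$, and let
\[
\mu_1=\one+\Sigma w_I/2,\qquad\mu_2=\one-\Sigma w_I/2,
\]
where $\one$ is the vector of ones. The log density ratio of $F_1$ to $F_2$ at $x$ is $w_I^\top(x-\one)$. So $\beta$ has slopes $w_I$ and intercept $-p_0\rho$, and it lies in the required class.

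Let $\Upsilon_I$ be the likelihood ratio of the data against the null point $\mu_1=\mu_2=\one$, under which expectation is written $\E_0$. Fix a second such set $J$, and put $c_j=M_0^{-1}\sum_{l\in J}|\Sigma_{jl}|$. Then $0\le c_j\le1$ and $\sum_jc_j\le p_0$. By the Gaussian moment generating function and convexity,
\[
\E_0(\Upsilon_I\Upsilon_J)=\exp\big(n\,w_I^\top\Sigma w_J/4\big)\le\prod_{j\in I}p^{c_j/4}\le\prod_{j\in I}\big(1+c_jp^{1/4}\big).
\]
Average over $I$ block by block, and then over $J$. The averaged likelihood ratio $\bar\Upsilon$ satisfies
\[
\E_0\bar\Upsilon^2\le\exp\big(p^{1/4}p_0/m\big)\le\exp\big(2M_0^2p^{-1/4}\big)\to1 .
\]
The average power of any level-$\alpha$ test is at most $\alpha+(\E_0\bar\Upsilon^2-1)^{1/2}$, which is below $1-\varepsilon$ for large $p$. Hence $\rho^*\ge\rho$. \qed

\subsection*{B.5\quad The boundary value $a=0$}

This case is needed only for the comparison in Section~\ref{sec:minimax}. Suppose that $a=0$ and $r=O(n^{-c})$ for some $c>0$. Positivity of $a$ was used only for $r\log n\to0$, which still holds, and for the last bound of Lemma~\ref{lem:bounds}. That bound becomes $BDr=o_P(B\sqrt r)=o_P(1)$, which still gives $\max_{i,k}|h_{ik}|\le1/2$ with probability tending to one. In \eqref{eq:kl} we now average over $i$ instead of taking a maximum. Since $|h_{ik}|\le2\sum_{j\in A}|x_{ij}u_j|$, Jensen's inequality gives
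\[
\KL(q,t)\le\frac1n\sum_i\max_kh_{ik}^4+O(n^{-1})
\le16\|u\|_1^4\max_{j\in A}\frac1n\sum_ix_{ij}^4+O(n^{-1}).
\]
The last maximum is $O_P(1)$ by Chebyshev's inequality and a union bound over $s\le n$ indices. Thus $\KL(q,t)=O_P(D^4r^4+n^{-1})=o_P(r^2)$ by \eqref{eq:rates}. Lemma~\ref{lem:certificate} therefore holds, and Section~B.3 applies unchanged. \qed

\end{document}
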